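\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{method}{Method}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Probabilistic Guidance of a Finite Swarm to the Quantization Limit:
Optimal Time under Exact Feedback and Fixed Motion Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ anonymous, memoryless agents that move among $n$ bins by
sampling independently from Markov matrices built from feedback of the swarm
distribution. The convergence theorem of Bandyopadhyay, Chung, and Hadaegh for
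this model gives an $\mathcal L_1$ error of order $\sqrt{n/m}$ in the limit of
infinite time. We show that this sampling error can be removed. Suppose that
the motion constraints form a fixed, connected, undirected graph of diameter
$D$, the feedback is exact, and $m$ is known. Then our algorithm brings the
swarm exactly to any formation that $m$ agents can represent, and stops it
there, in $O(D+\log\log m+\log(n/\delta))$ steps with probability $1-\delta$.
On every such graph, with $m$ a multiple of $n$, we prove a matching worst-case
lower bound for all algorithms in which agents in the same bin sample
independently from the same law. If all moves cost the same and
$\delta=1/\log m$, the expected total cost per agent also tends to the optimal
transport cost as $m\to\infty$. If instead $m$ is unknown and each agent's
feedback has an adversarial error of size $\epsilon$, the time-averaged expected
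error is at most $\xi+O(n/m+n\epsilon)$ after $O(D+\log\log(1/\xi))$ steps, for
any chosen $\xi\in(0,1]$. A slower variant handles time-varying, strongly
connected constraints that are known in advance.
\end{abstract}

\section{Introduction}

A swarm with very many agents can be shaped without giving any agent an
individual target. Space is divided into bins, and each agent chooses its next
bin at random, with probabilities designed to move the density of the swarm
toward a desired formation. No identifiers are needed, but every round of
random choices adds noise to the density. Ideally, such an algorithm would
nevertheless be:
\begin{itemize}
\item Accurate: the only final error comes from the indivisibility of agents.
\item Fast: the convergence time is close to the time needed to cross the domain.
\item Economical: the agents stop, having spent little more than a central
planner would.
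\end{itemize}
We show that, with exact feedback and fixed motion constraints, one algorithm
can have all three properties, and we determine the best possible order of the
convergence time.

\subsection{Literature Review}

Open-loop guidance uses a Markov matrix whose stationary distribution is the
desired formation \cite{AB}. The agents are then independent, so a uniform
formation of $m$ agents on $n\le m$ bins retains an $\mathcal L_1$ error of order
$\sqrt{n/m}$.

Our starting point is the PSG--IMC algorithm of Bandyopadhyay, Chung, and
Hadaegh \cite{BCH}, in which each agent scales its transition probabilities using
an estimate of the whole swarm distribution. Their main result
\cite[Theorems 4--6]{BCH} assumes that the $n_{\rm rec}$ bins in the support of
the formation are connected under the motion constraints. It states that the
limiting Hellinger error is below $\xi_{\rm des}$ with probability $1-\delta$ if
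\begin{equation}
m\ge \frac{n_{\rm rec}}{16\,\xi_{\rm des}^4\,\delta}. \label{eq:old}
\end{equation}
The underlying $\mathcal L_1$ bound has order $\sqrt{n_{\rm rec}/(m\delta)}$, and
the guaranteed contraction factor is exponentially close to one as
$n_{\rm rec}$ grows. The same authors proposed sampling from the rows of an
optimal transport plan that is recomputed at each step (PSG--OT) \cite{OT}. We
use that architecture. Repeatedly solving a linear program (LP) is also an
established tool for weakly coupled decision processes \cite{GGY}.

Later feedback laws need only local densities \cite{JST,EBB,UUA}. Disconnected
formations are treated in \cite{EBB}, and exponential convergence is proved in
\cite{UUA}. These guarantees concern probability vectors or mean-field models.
For finite populations, Fu and Dubey \cite{FD} certify chance constraints by
propagating the covariance of the $1/\sqrt m$ fluctuations. Hindes \emph{et al.}
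\cite{Hindes} find errors of order $1/m$ for certain targets by a
phenomenological analysis and simulations.

The closest rigorous results that we know come from load balancing. Even-Dar and
Mansour \cite{EM} balance $m$ anonymous, independently randomizing users on $n$
parallel links in expected time $O(\log\log m+\log n)$. In our terms, this is the
case without motion constraints. Berenbrink \emph{et al.} \cite{BFG} obtain
$O(\log\log m+n^4)$ in that case with only local information, and prove lower
bounds for their protocols. The idea that each round replaces an error by
roughly its square root, which produces the term $\log\log m$, is due to this
line of work. On general graphs, the protocols of \cite{BHS} reach a locally
balanced state in time logarithmic in $m$ and polynomial in $n$. Local protocols
use less information than \cite{BCH} and the present paper.

\subsection{Main Contributions}

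The first contribution is a transport cost under which sampling errors are
repaired while the swarm is still traveling. It penalizes the length of a route
by a convex function that depends on the time left before a deadline. The
optimal transport value is then a Lyapunov function for the finite swarm
(Theorem~\ref{thm:drift}). As a result, the travel time and the number of
correction rounds add instead of multiplying.

Second, for a fixed undirected graph of diameter $D$, exact feedback, and known
$m$, we reach the best quantized formation exactly in time
\begin{equation}
O\bigl(D+\log\log m+\log(n/\delta)\bigr) \label{eq:time}
\end{equation}
with probability $1-\delta$, and we bound the cost of the entire run
(Theorem~\ref{thm:exact}). The support of the formation may be disconnected.
Without knowledge of $m$, we still reach error $O(n/m)$, and adversarial
estimation errors of size $\epsilon$ add $O(n\epsilon)$ to the time-averaged
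error (Theorem~\ref{thm:robust}).

Third, we show that \eqref{eq:time} is optimal on every connected graph, already
for the uniform formation with $m$ a multiple of $n$
(Theorem~\ref{thm:lower}). This bound holds for every rule under which the agents
sample independently from a common Markov matrix, however that matrix is chosen.

Finally, for known time-varying constraints, we reach any quantized formation in
time $O(n^2\log(m/\delta))$ under exact feedback (Theorem~\ref{thm:varying}).

Our bounds are informative only for small estimation errors, so we claim no
improvement in the large-error regime simulated in \cite{BCH}. Our agents also
solve a transportation LP, which is more expensive than the closed-form matrix
available in \cite{BCH} for symmetric costs. We assume exact arithmetic and have
not optimized the constants.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:matrix}
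constructs the Markov matrices. Section~\ref{sec:algorithm} contains the upper
and lower bounds, and Section~\ref{sec:varying} treats time-varying constraints.
Facts about Bernoulli sums are collected in the Appendix.

\subsection{Notations}

We write $k=0,1,\dots$ for time, $j$ for an agent, and $u,v,w$ for bins. Entries
of vectors and matrices appear in square brackets. We write $x_+=\max(x,0)$, and
$\one\{\cdot\}$ is an indicator. Logarithms are natural unless a base is shown.
In asymptotic notation, all constants are absolute and $\log\log x$ means
$\log(1+\log x)$.

\section{Preliminaries and Problem Statement}\label{sec:problem}

\begin{definition}[Swarm Distribution and Error]
There are $n\ge2$ bins and $m$ agents, with arbitrary given initial positions.
The fraction of agents in bin $u$ at time $k$ is $\mu_k^\star[u]$. The desired
formation is a probability vector $\Theta$, and the error is
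$\err_k=\|\mu_k^\star-\Theta\|_1$. We call $\Theta$ \emph{quantized} if $m\Theta$
is an integer vector. In that case, either $\err_k=0$ or $\err_k\ge2/m$.
\hfill$\Box$
\end{definition}

If $m$ is known, any formation can be replaced beforehand by a nearest quantized
one, which is the best that $m$ agents can achieve.

\begin{assumption}[Agents and Feedback]\label{as:agents}
All agents use the same rule. Apart from common data stored in advance, the
decision of agent $j$ depends only on $k$, its current bin, and a probability
vector $\mu_k^j$ with
\[
\|\mu_k^j-\mu_k^\star\|_1\le\epsilon .
\]
These estimates may differ between agents and may depend arbitrarily on the past.
Let $\F_k$ contain all positions and estimates up to time $k$. Given $\F_k$, the
agents randomize independently. The feedback is \emph{exact} if $\epsilon=0$.
\hfill$\Box$
\end{assumption}

\begin{assumption}[Fixed Motion Constraints]\label{as:graph}
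A transition from $u$ to $v$ is allowed if and only if $A[u,v]=1$. The matrix $A$
is symmetric, has unit diagonal, and defines a connected graph of diameter $D$.
The transition costs $C[u,v]\in[0,1]$, with $C[u,u]=0$. The matrix $C$ need not be
symmetric. \hfill$\Box$
\end{assumption}

A \emph{route} $\gamma$ is a walk in this graph whose consecutive bins are
distinct. It has $|\gamma|\ge0$ moves and total cost $C(\gamma)$.

\begin{definition}[Transport Plans]
A \emph{plan} for a probability vector $\mu$ is a nonnegative matrix with row sums
$\mu$ and column sums $\Theta$. For a nonnegative price matrix $\Phi$, let
\begin{equation}
W_\Phi(\mu)=\min_{\Gamma\text{ a plan for }\mu}\ \sum_{u,v}\Phi[u,v]\,\Gamma[u,v].
\label{eq:LP}
\end{equation}
We denote by $\Gamma_\Phi(\mu)$ the lexicographically smallest minimizer, for a
fixed order of the entries. \hfill$\Box$
\end{definition}

\begin{definition}[Centralized Cost]
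For an integer $H$ with $D\le H\le n-1$, let $C_H[u,v]$ be the least cost of a
route from $u$ to $v$ with at most $H$ moves. Put $\OPT_H=W_{C_H}(\mu_0^\star)$ and
$\OPT=\OPT_{n-1}$. \hfill$\Box$
\end{definition}

Every way of moving the swarm to $\Theta$ costs at least $\OPT$ per agent. If all
moves cost the same, then $\OPT_D=\OPT$. The problem is to make $\err_k$ as small
as quantization permits, as early as possible, at a total cost close to $\OPT$.
As in \cite{BCH}, density estimation and collision avoidance are left to separate
algorithms.

\section{Construction of Deadline-based Markov Matrix}\label{sec:matrix}

\subsection{Sampling from a Transport Plan}

An agent in bin $u$ with estimate $\mu$ \emph{draws a destination} by choosing $v$
with probability $\Gamma_\Phi(\mu)[u,v]/\mu[u]$. If $\mu[u]=0$, it chooses $v=u$.
The common tie-breaking rule keeps the draws of different agents consistent.

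\begin{lemma}\label{lem:plan}
The following hold for every price matrix $\Phi$.
\begin{enumerate}
\item[(a)] $\Gamma_\Phi(\mu)$ has fewer than $2n$ positive entries. If $m\mu$ and
$m\Theta$ are integer vectors, then $m\Gamma_\Phi(\mu)$ is an integer matrix.
\item[(b)] Every plan for $\mu$ has off-diagonal mass at least
$\|\mu-\Theta\|_1/2$, and some plan attains this value.
\item[(c)] Moving mass $s$ of $\mu$ from $u$ to $w$ increases $W_\Phi(\mu)$ by at
most $s\max_v|\Phi[w,v]-\Phi[u,v]|$.
\item[(d)] The draws made with the estimates $\mu_k^j$ can be coupled with
independent draws made with $\mu_k^\star$ so that, given $\F_k$, the expected
fraction of agents whose two draws differ is at most $n\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
A lexicographic minimizer is a vertex of the transportation polytope. Such a
vertex is supported on a forest of the bipartite graph of rows and columns, and
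it is integral when the marginals are integral \cite{AMO}. This gives (a). For
(b), the largest possible diagonal mass is $\sum_u\min(\mu[u],\Theta[u])$. For
(c), transfer mass $s$ from row $u$ to row $w$ of an optimal plan, keeping its
columns.

For (d), we use the standard flow decomposition argument \cite{AMO}. Let
$\Gamma=\Gamma_\Phi(\mu_k^\star)$ and $\Gamma'=\Gamma_\Phi(\mu_k^j)$. View
$\Gamma'-\Gamma$ as a flow that runs from row to column on positive entries and
from column to row on negative entries. A directed cycle would give a matrix
$Q\ne0$ with zero marginals such that $\Gamma+sQ$ and $\Gamma'-sQ$ are nonnegative
for small $s>0$. One of these would improve on $\Gamma$ or $\Gamma'$,
respectively, either in price or lexicographically at equal price. Hence the flow
is acyclic.

It therefore decomposes into simple paths of total weight
$\|\mu_k^j-\mu_k^\star\|_1/2$. A simple path uses at most two entries of any row,
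so $\|\Gamma'[u,\cdot]-\Gamma[u,\cdot]\|_1\le\epsilon$. After normalization, the two
rows have total variation distance at most $\epsilon/\mu_k^\star[u]$. This bound is
trivial if $\mu_k^j[u]=0$, since then $\mu_k^\star[u]\le\epsilon$. Couple the two
draws optimally and independently for each agent. Each occupied bin contains
$m\mu_k^\star[u]$ agents and so contributes at most $m\epsilon$ expected
disagreements.
\end{proof}

\subsection{The Deadline Penalty}

For a parameter $0<\eta\le1/100$, define
\[
G(z)=\exp\bigl(z/4-\eta e^{-z/4}\bigr),\qquad g(z)=\log\bigl(1+G(z)\bigr).
\]
The argument $z$ will measure how far a group of agents is behind schedule. The
doubly exponential left tail of $g$ yields the term $\log\log m$. The exponential
middle part controls groups with only a few agents, and the linear right tail
limits the effect of estimation errors.

\begin{lemma}\label{lem:g}
The function $g$ has the following properties.
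\begin{enumerate}
\item[(a)] It is convex, $0<g'\le1/4$, and $g'(0)\ge1/8$.
\item[(b)] If $L\ge1$ and $z\le-4\log(L/\eta)$, then $g(z)\le\eta e^{-L}$.
\item[(c)] Let $Z$ be binomial with mean $f>0$, and let
$s=\E(f-Z)_+=\E(Z-f)_+$. Then $s\le\sqrt f/2$, and for all real $z$,
\begin{equation}
(f-s)\,g(z-0.9)+s\,g(z+1.1)\le f g(z)+\zeta . \label{eq:scalar}
\end{equation}
Here one may always take $\zeta=0.55$, and one may take $\zeta=55\eta$ if $f$ is an
integer.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=e^{z/4}$ and $y=\eta/x$, so that $G=xe^{-y}$ and $yG\le\eta<1$. Then
\[
g'=\frac{(1+y)G}{4(1+G)}\le\frac14,\qquad
g''=\frac{G\,(1+y+y^2-yG)}{16(1+G)^2}>0,\qquad
g'(0)=\frac{1+\eta}{4(1+e^\eta)}\ge\frac18 ,
\]
which proves (a). In (b), we have $x\le\eta$, $y\ge L$, and $g\le G$.

For (c), $s=\frac12\E|Z-f|\le\frac12\sqrt f$. If $f<2$, the bound $g'\le1/4$ gives
\eqref{eq:scalar} with $\zeta=0.55$. Since $55\eta\le0.55$, it remains to prove
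\eqref{eq:scalar} with $\zeta=55\eta$ when $f=1$ or $f\ge2$. In both cases
$s/f\le1/e$. Indeed, $s=\PP(Z=0)\le1/e$ if $f=1$, and $s/f\le1/\sqrt8<1/e$ if
$f\ge2$. Writing $G_-=G(z-0.9)$ and $G_+=G(z+1.1)$, we claim that
\begin{equation}
(f-s)G_-+sG_+\le fG+55\eta . \label{eq:G}
\end{equation}
If $y\le1/100$, the left side is at most
\[
fx\bigl[(1-e^{-1})e^{-0.225}+e^{-1}e^{0.275}\bigr]\le0.99fx\le fG .
\]
If $y>1/100$, then $x<100\eta$. Moreover, $G_-\le e^{-0.225}G\le\frac45G$, and
$G_+^2\le e^{0.55}xG$ because $2e^{-0.275}\ge1$. Maximizing a quadratic in
$\sqrt f$ gives
\[
(f-s)G_-+sG_+-fG\le-\frac{fG}5+\frac{\sqrt f\,G_+}2
\le\frac{5G_+^2}{16G}\le0.55x\le55\eta .
\]
This proves \eqref{eq:G}. By concavity of the logarithm, the left side of
\eqref{eq:scalar} is at most $f\log(1+G+55\eta/f)\le fg(z)+55\eta$.
\end{proof}

\subsection{The Markov Matrix and Its Drift}

\begin{method}[Construction of the Markov Matrix]\label{m:matrix}
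The parameters are an integer deadline $K$, a cost weight $\nu\ge0$, and $\eta$. Put
\begin{equation}
t_k=\frac{K-k}{10},\qquad \psi_k(\ell)=g(\ell-t_k)-g(-t_k),\qquad
\Phi_k[u,v]=\min_{\gamma:u\to v}\bigl\{\nu C(\gamma)+\psi_k(|\gamma|)\bigr\}.
\label{eq:price}
\end{equation}
Deleting a cycle lowers the price, so the minimum is attained by a simple path.
Fix a minimizing route $\gamma_k(u,v)$, and let $h_k(u,v)$ be the bin reached by its
first move, with $h_k(u,u)=u$. These objects can be computed in advance. An agent
in bin $u$ draws a destination $v$ from $\Gamma_{\Phi_k}(\mu_k^j)$, moves to
$h_k(u,v)$, and forgets $v$. Thus, if $\mu_k^j[u]>0$, its Markov matrix has the row
\[
M_k^j[u,w]=\frac1{\mu_k^j[u]}\sum_{v:\,h_k(u,v)=w}\Gamma_{\Phi_k}(\mu_k^j)[u,v].
\]
\hfill$\Box$
\end{method}

Let $V_k=W_{\Phi_k}(\mu_k^\star)\ge0$. Let $J_k$ be the expected cost per agent of the
step from $k$ to $k+1$, given $\F_k$.

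\begin{theorem}[Drift Inequality]\label{thm:drift}
Under Assumptions~\ref{as:agents} and \ref{as:graph}, suppose that $\epsilon=0$ or
$\nu=0$. Then Method~\ref{m:matrix} satisfies
\begin{equation}
\E[V_{k+1}\mid\F_k]\le V_k-\frac{\one\{k\ge K\}}{160}\,\err_k-\nu J_k
+\nu\sqrt{\frac{2n}m}+\frac{2n\zeta}m+\frac{n\epsilon}2 , \label{eq:drift}
\end{equation}
where $\zeta=0.55$. If $\Theta$ is quantized, one may take $\zeta=55\eta$.
\end{theorem}

\begin{proof}
Condition on $\F_k$, and first let $\epsilon=0$. Put
$f_{uv}=m\Gamma_{\Phi_k}(\mu_k^\star)[u,v]$. The number $Z_{uv}$ of agents in $u$ that
draw $v$ is binomial with mean $f_{uv}$. Let
$s_{uv}=\E(f_{uv}-Z_{uv})_+=\E(Z_{uv}-f_{uv})_+$. Let $\ell_{uv}$ and $C_{uv}$ be the
length and cost of $\gamma_k(u,v)$, and let $c_{uv}$ be the cost of its first move.
Write $\psi=\psi_{k+1}$.

We construct a plan for the new configuration, measuring mass in agents. Each
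pair $(u,v)$, including $v=u$, has a supply $Z_{uv}$ in bin $h_k(u,v)$ and a demand
$f_{uv}$ in bin $v$. The supplies add up to $m\mu_{k+1}^\star$ and the demands to
$m\Theta$. First match mass $\min(Z_{uv},f_{uv})$ within each pair, along the rest of
its route. The unit price is zero if $v=u$, and is at most
$\nu(C_{uv}-c_{uv})+\psi(\ell_{uv}-1)$ otherwise.

For each $u$, the remaining supplies and demands have equal totals, since
$\sum_vZ_{uv}=\sum_vf_{uv}$. Match them arbitrarily. To send supply of $(u,w)$ to
demand of $(u,v)$, step back to $u$ if $w\ne u$, which is allowed because $A$ is
symmetric, and then follow $\gamma_k(u,v)$. The unit price is at most
\begin{equation}
\bigl[\nu C_{uv}+\psi(\ell_{uv}+1)-\psi(1)\bigr]
+\one\{w\ne u\}\bigl[\nu+\psi(1)\bigr]. \label{eq:split}
\end{equation}
For $w=u$, this uses $\psi(\ell)+\psi(1)\le\psi(\ell+1)$, which follows from convexity
and $\psi(0)=0$. The first term of \eqref{eq:split} depends only on the demand and
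vanishes for $v=u$. The second depends only on the supply. The resulting bound is
therefore independent of the matching, and taking expectations gives
\begin{align*}
m\E[V_{k+1}\mid\F_k]\le\sum_{u\ne v}\Bigl\{
&(f_{uv}-s_{uv})\psi(\ell_{uv}-1)+s_{uv}\psi(\ell_{uv}+1)\\
&+\nu\bigl(f_{uv}C_{uv}-f_{uv}c_{uv}+2s_{uv}\bigr)\Bigr\}.
\end{align*}

Put $\lambda_k=g(-t_{k+1})-g(-t_k)>0$. Since $t_{k+1}=t_k-0.1$, inequality
\eqref{eq:scalar} with $z=\ell_{uv}-t_k$ bounds the first line inside the braces by
$f_{uv}\psi_k(\ell_{uv})-\lambda_kf_{uv}+\zeta$. By Lemma~\ref{lem:plan}(a), fewer than
$2n$ pairs have $f_{uv}>0$, and all $f_{uv}$ are integers if $\Theta$ is quantized.
Furthermore, with sums over $u\ne v$,
\begin{gather*}
\sum f_{uv}\bigl(\psi_k(\ell_{uv})+\nu C_{uv}\bigr)=mV_k,\qquad
\sum f_{uv}c_{uv}=mJ_k,\\
\sum f_{uv}\ge m\err_k/2,\qquad
\sum2s_{uv}\le\sum\sqrt{f_{uv}}\le\sqrt{2nm}.
\end{gather*}
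For $k\ge K$, Lemma~\ref{lem:g}(a) gives $\lambda_k\ge1/80$. This proves
\eqref{eq:drift} for $\epsilon=0$.

If $\epsilon>0$ and $\nu=0$, use the coupling of Lemma~\ref{lem:plan}(d). An agent whose
draws differ ends at graph distance at most two from its position under exact
feedback. Now $\Phi_{k+1}$ is a $\frac14$-Lipschitz function of graph distance. By
Lemma~\ref{lem:plan}(c), each such agent increases $V_{k+1}$ by at most $1/(2m)$,
which adds at most $n\epsilon/2$ in expectation.
\end{proof}

\section{Deadline Transport Algorithm for Shape Formation}\label{sec:algorithm}

The algorithm applies Method~\ref{m:matrix} with one of two choices of parameters.

\begin{method}[Deadline Transport Algorithm]\label{m:alg}
\leavevmode
\begin{enumerate}
\item[(A)] \emph{Known swarm size.} Choose $\delta\in(0,1/2]$ and an integer $H$ with
$D\le H\le n-1$. Set
\[
L=1+\log m,\quad R=\frac{10nL}\delta,\quad \eta=R^{-12},\quad
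\nu=\frac{R^{-6}}m,\quad K=\lceil10H+520\log R\rceil .
\]
At time $k$, every agent executes Method~\ref{m:matrix} with the prices and routes
of index $k\bmod(K+1)$.
\item[(B)] \emph{Unknown swarm size.} Choose $\xi\in(0,1]$. Set
\[
L=1+\log(1/\xi),\quad\eta=1/100,\quad\nu=0,\quad
K=\lceil10D+40\log(100L)\rceil .
\]
At time $k$, every agent executes Method~\ref{m:matrix} with index $k$. Under the
optional \emph{resting rule}, agent $j$ instead stays in its bin whenever
$\|\mu_k^j-\Theta\|_1\le\xi$. \hfill$\Box$
\end{enumerate}
\end{method}

\subsection{Main Result: Convergence Analysis}

\begin{theorem}[Exact Convergence]\label{thm:exact}
Under Assumptions~\ref{as:agents} and \ref{as:graph}, let the feedback be exact and
let $\Theta$ be quantized. From every initial configuration, Method~\ref{m:alg}(A)
reaches $\Theta$ almost surely, and no agent moves afterward. Moreover,
\begin{gather}
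\PP\bigl(\mu_k^\star=\Theta\text{ for all }k\ge K\bigr)\ge1-\delta, \label{eq:exact}\\
\sum_{k=0}^\infty\E J_k\le\OPT_H+(K+1)\sqrt{\frac{2n}m}+\delta . \label{eq:cost}
\end{gather}
For $H=D$, the deadline is $K=O(D+\log\log m+\log(n/\delta))$.
\end{theorem}

\begin{proof}
The prices \eqref{eq:price} are zero on the diagonal and positive elsewhere. If
$\mu_k^\star=\Theta$, the optimal plan is therefore diagonal and nobody moves.

We have $t_0-H\ge52\log R\ge4\log(L/\eta)$. Lemma~\ref{lem:g}(b) gives
$\psi_0(H)\le\eta/m$. Evaluating the prices on the plan and routes that attain
$\OPT_H$, we obtain
\[
mV_0\le R^{-6}\OPT_H+R^{-12}.
\]
Also $R\ge40$, $n\le\delta R/10$, and $\log R\le R/10$, so
$K+1\le R/2+52R+2\le53R$.

Sum the expectation of \eqref{eq:drift} over $k=0,\dots,K$, with $\zeta=55\eta$. Here
$V_{K+1}$ is defined using $\Phi_{K+1}$, and we use only its nonnegativity.
Multiplying by $mR^6$ gives
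\begin{equation}
\frac{mR^6}{160}\E\err_K+\sum_{k=0}^K\E J_k
\le\OPT_H+(K+1)\sqrt{\frac{2n}m}+\frac{111\,n(K+1)}{R^6}. \label{eq:sum}
\end{equation}
The last term is at most $589\delta/R^4\le\delta/4$. Since $\OPT_H\le n$ and
$\sqrt{2n/m}\le n$, the whole right side is at most $54nR\le5.4\,\delta R^2$. A nonzero
error is at least $2/m$, so
\[
\PP(\err_K\ne0)\le\frac m2\E\err_K\le p:=\frac{432\,\delta}{R^4}\le\delta .
\]
This proves \eqref{eq:exact}.

The bound $p$ holds for every initial configuration. Hence the first $i$ periods of
$K+1$ steps all fail to reach $\Theta$ with probability at most $p^i$, and $\Theta$ is
reached almost surely. A period costs at most $K+1$ per agent. The expected cost
after the first period is therefore at most
\[
(K+1)\frac p{1-p}\le\frac{106\cdot432\,\delta}{R^3}\le\frac{3\delta}4 .
\]
Adding this to \eqref{eq:sum} proves \eqref{eq:cost}.
\end{proof}

\begin{remark}[Cost Optimality]
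Fix the graph and take $\delta=1/\log m$ for $m\ge8$. The last two terms of
\eqref{eq:cost} then vanish as $m\to\infty$, while $K=O(H+\log n+\log\log m)$. If all
moves cost the same, the choice $H=D$ thus gives both the time \eqref{eq:time} and
the cost $\OPT+o(1)$. For general costs, $\OPT+o(1)$ is obtained by choosing $H$ large
enough to include a cheapest route between each pair of bins. \hfill$\Box$
\end{remark}

We next drop the assumptions that $m$ is known, that $\Theta$ is quantized, and that
the feedback is exact.

\begin{theorem}[Unknown Swarm Size and Estimation Errors]\label{thm:robust}
Under Assumptions~\ref{as:agents} and \ref{as:graph}, let $\Theta$ be arbitrary and put
$\omega=n/m+n\epsilon$. Method~\ref{m:alg}(B), for which
$K=O(D+\log\log(1/\xi))$, has the following properties.
\begin{enumerate}
\item[(a)] Without the resting rule, for every $k_0\ge K$,
\[
\frac1K\sum_{k=k_0}^{k_0+K-1}\E\err_k\le\xi+528\,\omega .
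\]
\item[(b)] With the resting rule, if $\xi\ge400\,\omega$, the first time $\tau$ at which
$\err_\tau\le\xi+\epsilon$ satisfies $\E\tau\le2K$. If also $\epsilon=0$, no agent moves
from time $\tau$ on.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:g}(b) gives $V_0\le g(D-t_0)\le\xi/100$. At every step at which the
resting rule is not invoked, \eqref{eq:drift} gives
\begin{equation}
\E[V_{k+1}\mid\F_k]\le V_k-\frac{\one\{k\ge K\}}{160}\err_k+1.1\,\omega .
\label{eq:driftB}
\end{equation}

For (a), it follows that $\E V_K\le\xi/100+1.1K\omega$. All prices are at most $D/4$, so
$V_k\le D\err_k/8$ by Lemma~\ref{lem:plan}(b). Hence, for $k\ge K$,
\begin{equation}
\E V_{k+1}\le\Bigl(1-\frac1{20D}\Bigr)\E V_k+1.1\,\omega . \label{eq:repair}
\end{equation}
Since $22D\le2.2K$, induction gives $\E V_{k_0}\le\xi/100+2.2K\omega$. Summing
\eqref{eq:driftB} over the $K$ steps starting at $k_0$ bounds the sum of expected
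errors by $160(\xi/100+3.3K\omega)$. This proves (a).

For (b), no agent invokes the resting rule before $\tau$. Fix an integer $N$ and let
$\bar\tau=\E\min(\tau,N)$. Summing \eqref{eq:driftB} up to this bounded stopping time
gives
\[
\frac\xi{160}(\bar\tau-K)\le\frac\xi{100}+\frac{1.1\,\xi}{400}\bar\tau .
\]
Thus $\bar\tau\le(K+1.6)/0.56\le2K$, because $K\ge14$. Now let $N\to\infty$. If
$\epsilon=0$, all agents rest at time $\tau$, and hence at all later times.
\end{proof}

\begin{remark}[Number of Agents]
With exact feedback, Theorem~\ref{thm:robust}(b) shows that $m\ge400n/\xi$ agents
stop at $\mathcal L_1$ error at most $\xi$ with probability one. The order $n/m$ of this
error cannot be improved in general. Indeed, for $m\ge n$, choose $\Theta$ so that
$2\lfloor n/2\rfloor$ entries of $m\Theta$ have fractional part $1/2$. Every
configuration then has error at least $\lfloor n/2\rfloor/m$.

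The squared Hellinger distance is at most $\err_k/2$. Taking $\xi=2\xi_{\rm des}^2\le1$
therefore replaces \eqref{eq:old} by $m\ge200n/\xi_{\rm des}^2$, with failure
probability zero. If the support of $\Theta$ is connected, as in \cite{BCH}, the agents
can first spend $D$ steps entering it and then run the method on the support alone.
This replaces $n$ by $n_{\rm rec}$. \hfill$\Box$
\end{remark}

\begin{remark}[Self-Repair]
Inequality \eqref{eq:repair} holds from any configuration, and
Method~\ref{m:alg}(B) does not use $m$. If agents are added or removed after time $K$,
then, without the resting rule, $\E V_k$ returns geometrically to the level $22D\omega$
determined by the new swarm size. \hfill$\Box$
\end{remark}

\subsection{Optimality of the Convergence Time}

\begin{definition}[Bin-based Rule]
A \emph{bin-based rule} chooses at each time a Markov matrix $M_k$ that respects $A$.
The choice may use $m$, the entire history, and shared randomness. Given all this
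information, each agent in bin $u$ moves independently according to $M_k[u,\cdot]$.
\hfill$\Box$
\end{definition}

With exact feedback, every algorithm satisfying Assumption~\ref{as:agents} is a
bin-based rule. In this subsection, $\F_k$ also includes the choice of $M_k$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Under Assumption~\ref{as:graph}, let $m=an$ for an integer $a\ge1$, and let $\Theta$ be
uniform. Start all agents in a bin that is at distance $D$ from some other bin. For
every bin-based rule and every $k$,
\begin{align}
\PP(\mu_k^\star=\Theta)&\le\exp(-n16^{-k}), \label{eq:lb1}\\
\PP\Bigl(\err_k<\frac nm\,a^{4^{-k}}\Bigr)&\le2^{n+3}a^{-4^{-k}}. \label{eq:lb2}
\end{align}
If $\PP(\mu_k^\star=\Theta)\ge1-\delta$ with $0<\delta\le1/2$, then
\[
k\ge\max\Bigl\{D,\ \log_{16}\frac n{2\delta},\ \log_{64}\frac{\log_2m}4\Bigr\}
=\Omega\bigl(D+\log\log m+\log(n/\delta)\bigr).
\]
\end{theorem}

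\begin{proof}
Write $X_k=m\mu_k^\star$ for the vector of counts.

We first prove \eqref{eq:lb1}. Call a bin \emph{wrong} if its count differs from $a$,
and let $N_k$ be the number of wrong bins, so that $N_0=n$. Given $\F_k$, put
\[
S_v=\{u:X_k[u]>0,\ M_k[u,v]>1/2\},\qquad b_v=\sum_{u\in S_v}X_k[u].
\]
The sets $S_v$ are disjoint. If $b_v=a$, then $S_v$ consists either of one bin with
count $a$ or of at least two wrong bins. Thus at most $(n-N_k)+N_k/2$ bins $v$ have
$b_v=a$. By Lemma~\ref{lem:bern}(b) in the Appendix, every other bin is wrong at time
$k+1$ with probability at least $1/2$. Hence $\E[N_{k+1}\mid\F_k]\ge N_k/4$.

It follows that either the number of bins above $a$ or the number below $a$ has
conditional mean at least $N_k/8$. Let $0<\lambda\le1$, so that
$1-e^{-\lambda}\ge\lambda/2$. Applying Lemma~\ref{lem:NA} to the functions
$e^{-\lambda\one\{x>a\}}$ in the first case, or $e^{-\lambda\one\{x<a\}}$ in the second,
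gives
\[
\E[e^{-\lambda N_{k+1}}\mid\F_k]\le\exp\bigl(-(1-e^{-\lambda})N_k/8\bigr)
\le e^{-\lambda N_k/16}.
\]
By iteration, $\PP(N_k=0)\le\E e^{-N_k}\le\exp(-n16^{-k})$.

We next prove \eqref{eq:lb2}. Since whole bins can be merged without noise, we track
all subset sums. Write $X_i(S)=\sum_{u\in S}X_i[u]$, and put
\[
\rho_i=\min_{S\subseteq\{1,\dots,n\}}|X_i(S)-a|,\qquad r_i=a^{4^{-i}}.
\]
Then $\rho_0=r_0=a$. We may assume $r_k\ge2$, since otherwise \eqref{eq:lb2} is trivial.

Let $1\le i\le k$ and $r=r_i$, and condition on a history with
$\rho_{i-1}\ge r_{i-1}=r^4$. For a fixed $S$, the count $Y=X_i(S)$ is a sum of
independent Bernoulli variables. Denote its variance by $\sigma^2$. The number $b$ of
these variables with parameter above $1/2$ is a subset sum of $X_{i-1}$, so
$|b-a|\ge r^4$. There are two cases.
\begin{itemize}
\item If $\sigma^2\le r^4/4$, Lemma~\ref{lem:bern}(a) gives $|\E Y-a|\ge r^4/2$. Since
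$r\le r^4/4$, Chebyshev's inequality gives $\PP(|Y-a|<r)\le4/r^4$.
\item If $\sigma^2>r^4/4$, Lemma~\ref{lem:bern}(c) gives
$\PP(|Y-a|<r)\le(2r+1)/\sigma\le6/r$.
\end{itemize}
A union bound over $S$ and $i$, together with $r_{i-1}\ge8r_i$, yields
\[
\PP(\rho_k<r_k)\le6\cdot2^n\sum_{i=1}^k\frac1{r_i}\le\frac{2^{n+3}}{r_k}.
\]
Since $m\err_k\ge n\rho_k$, this proves \eqref{eq:lb2}.

Finally, suppose that $\PP(\mu_k^\star=\Theta)\ge1-\delta$. Some agent must be able to
reach the farthest bin, so $k\ge D$. By \eqref{eq:lb1},
$n16^{-k}\le-\log(1-\delta)\le2\delta\le1$. By \eqref{eq:lb2},
$\log_2a\le4^k(n+4)$. Therefore
\[
\log_2m\le4^k(n+4)+\log_2n\le4n\,4^k\le4\cdot64^k . \qedhere
\]
\end{proof}

The same bound applies to the first visit to $\Theta$, because a rule can be modified
to stop there. Thus, for $m$ a multiple of $n$, Theorems~\ref{thm:exact} and
\ref{thm:lower} determine the optimal worst-case time on each connected graph up to an
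absolute constant factor.

\section{Shape Formation under Time-Varying Motion Constraints}\label{sec:varying}

The proof of Theorem~\ref{thm:drift} lets a misrouted agent step back. This may be
impossible if the graph changes, as is allowed in \cite{BCH}. In that case, we slow
the agents down so that excess departures become rare. The following assumption
replaces Assumption~\ref{as:graph}.

\begin{assumption}[Time-Varying Constraints]\label{as:varying}
The constraint matrices $A_k$ are common to all agents and known in advance. Each has
unit diagonal and defines a strongly connected directed graph. \hfill$\Box$
\end{assumption}

\begin{method}[Algorithm for Time-Varying Constraints]\label{m:varying}
Let $\alpha=1/(48n)$ and $T=96n^2$. For each positive multiple $b$ of $T$, set
$q^b_b[u,v]=\one\{u\ne v\}$. For $b-T\le k<b$, define
\begin{align*}
q^b_k[u,v]&=(1-\alpha)q^b_{k+1}[u,v]+\alpha\min_{w:\,A_k[u,w]=1}q^b_{k+1}[w,v],\\
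\Phi_k[u,v]&=\one\{u\ne v\}\,(4/3)^{(b-k)/T}\bigl(1+q^b_k[u,v]\bigr).
\end{align*}
Let $h_k(u,v)$ be a fixed minimizing bin $w$, with $h_k(u,u)=u$. An agent in bin $u$
draws a destination $v$ from $\Gamma_{\Phi_k}(\mu_k^j)$. Using an independent coin, it
moves to $h_k(u,v)$ with probability $\alpha$ and otherwise stays. \hfill$\Box$
\end{method}

\begin{theorem}[Convergence under Time-Varying Constraints]\label{thm:varying}
Let $\chi=0$ if $\Theta$ is quantized, and $\chi=1$ otherwise. Under
Assumptions~\ref{as:agents} and \ref{as:varying}, Method~\ref{m:varying} satisfies
\[
\E\err_k\le6\exp\Bigl(-\frac k{768n^2}\Bigr)
+96n^2\Bigl(\frac{4\chi}m+\epsilon\Bigr)\qquad\text{for all }k.
\]
If $\chi=\epsilon=0$, then, with probability at least $1-\delta$, the swarm has reached
$\Theta$ and stopped by time $\lceil768n^2\log(3m/\delta)\rceil$.
\end{theorem}

\begin{proof}
We first show that $q^b_{b-T}[u,v]\le1/2$. Fix $v$. The entries of $q_k^b[\cdot,v]$ lie
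in $[0,1]$, vanish at $v$, and do not increase as $k$ decreases. In one backward step,
the entry at $u$ drops by at least $\alpha(q^b_{k+1}[u,v]-q^b_{k+1}[w,v])$ whenever
$A_k[u,w]=1$. Add these drops along a simple path in $A_k$ from a maximizing bin to
$v$. This shows that the sum of all entries drops by at least
$\alpha\max_uq^b_{k+1}[u,v]$. If the maximum at $b-T$ exceeded $1/2$, the total drop
would exceed $\alpha T/2=n$, which is impossible.

Consequently, the off-diagonal prices lie in $[1,3]$, and they are at most $2$ when $k$
is a multiple of $T$. Hence
$\Phi_{k+1}\le(4/3)^{(b-k-1)/T}(1+q^b_{k+1})$ entrywise, including when $k+1=b$. For
$u\ne v$, the recursion now gives
\begin{equation}
(1-\alpha)\Phi_{k+1}[u,v]+\alpha\Phi_{k+1}[h_k(u,v),v]
\le(3/4)^{1/T}\Phi_k[u,v]\le\Bigl(1-\frac1{4T}\Bigr)\Phi_k[u,v]. \label{eq:contract}
\end{equation}

Define $V_k$ and $f_{uv}$ as before, with the new prices. Condition on $\F_k$, and first
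let $\epsilon=0$. For $u\ne v$, let $Z_{uv}$ count the agents in $u$ that draw $v$ and
whose coin succeeds. It is binomial with mean $\alpha f_{uv}$.

Suppose that only mass $\min(Z_{uv},f_{uv})$ moved to $h_k(u,v)$. Keeping all
destinations would give a plan in which this pair has price
\[
f_{uv}\Phi_{k+1}[u,v]+\min(Z_{uv},f_{uv})
\bigl(\Phi_{k+1}[h_k(u,v),v]-\Phi_{k+1}[u,v]\bigr).
\]
Replacing the minimum by $Z_{uv}$ changes this expression by at most
$3(Z_{uv}-f_{uv})_+$. By Lemma~\ref{lem:plan}(c), moving the excess mass increases the
optimal price by at most the same amount. Thus \eqref{eq:contract} implies
\[
m\E[V_{k+1}\mid\F_k]\le\Bigl(1-\frac1{4T}\Bigr)mV_k
+6\sum_{u\ne v}\E(Z_{uv}-f_{uv})_+ .
\]

For $f\ge1$ and an integer $Z\ge0$, we have $(Z-f)_+\le Z(Z-1)/(2f)$. This is trivial
for $Z\le1$, and for $Z\ge2$ it follows from $f(Z-f)\le Z^2/4\le Z(Z-1)/2$. A term with
$f_{uv}\ge1$ is therefore at most $\alpha^2f_{uv}/2$. A term with $0<f_{uv}<1$ is at
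most $\alpha$, and there are at most $2n\chi$ such terms. Since
$\sum_{u\ne v}f_{uv}\le mV_k$, the last sum is at most $\alpha^2mV_k/2+2n\alpha\chi$.

For $\epsilon>0$, use Lemma~\ref{lem:plan}(c) and (d) with the same coins in both
systems. This adds at most $3\alpha n\epsilon$ to the expected value of $V_{k+1}$.
Substituting $\alpha$ and $T$, we obtain
\[
\E V_{k+1}\le\Bigl(1-\frac1{768n^2}\Bigr)\E V_k+\frac\chi{4m}+\frac\epsilon{16}.
\]
The error bound follows by iteration, since $V_0\le3$ and $\err_k\le2V_k$. If
$\chi=\epsilon=0$, then $\PP(\err_k\ne0)\le m\E\err_k/2$, and the optimal plan at
$\Theta$ is diagonal. This gives the last claim.
\end{proof}

\section{Conclusion}

Independent random choices do not force a swarm to keep a sampling error. With exact
feedback, a known swarm size, and a fixed connected undirected graph, every quantized
formation can be reached in $O(D+\log\log m+\log(n/\delta))$ steps with probability
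$1-\delta$. For $m$ a multiple of $n$, no bin-based rule has a better worst-case order
on any such graph. We have not determined whether the term $n\epsilon$ in
Theorem~\ref{thm:robust} or the factors $n^2$ in Theorem~\ref{thm:varying} are
necessary.

\section*{Appendix}

The following two results are used in the proof of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:bern}
Let $Y$ be a finite sum of independent Bernoulli variables with parameters $p_j$. Let
$\sigma^2$ be its variance, and let $b=\#\{j:p_j>1/2\}$. Then:
\begin{enumerate}
\item[(a)] $|\E Y-b|\le2\sigma^2$.
\item[(b)] $\PP(Y=a)\le1/2$ for every integer $a\ne b$.
\item[(c)] If $\sigma>0$, then $\PP(Y=a)\le1/\sigma$ for every integer $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\min(p,1-p)\le2p(1-p)$.

For (b), first consider a sum whose parameters are all at most $1/2$, with mass function
$P$. We claim that $P(i)\le1/2$ for all $i\ge1$. This holds for the empty sum. Adding a
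variable with parameter $p\le1/2$ changes $P(i)$ to
\[
(1-2p)P(i)+p\bigl(P(i)+P(i-1)\bigr)\le\frac{1-2p}2+p=\frac12 .
\]
Now write $Y=b+Y_1-Y_2$, where $Y_1$ and $Y_2$ are independent sums of this kind.
Condition on $Y_2$ if $a>b$, and on $Y_1$ if $a<b$.

For (c), the characteristic function of $Y$ has modulus at most
$\exp(-\sigma^2(1-\cos t))\le\exp(-2\sigma^2t^2/\pi^2)$ on $[-\pi,\pi]$. Fourier
inversion gives $\PP(Y=a)\le\sqrt{\pi/8}/\sigma$.
\end{proof}

\begin{lemma}[Negative Association \cite{DR}]\label{lem:NA}
Suppose that balls are placed independently into $n$ bins, possibly with different
distributions. Then the counts $X[1],\dots,X[n]$ are negatively associated. In
particular,
\[
\E\prod_u\phi_u(X[u])\le\prod_u\E\phi_u(X[u])
\]
for nonnegative functions $\phi_u$ that are all nondecreasing or all nonincreasing.
\end{lemma}

\end{document}
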